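# Separating Advertising from a Marketplace with $k$ Ad Positions: How Much Welfare Can Coarser Targeting Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kwark, Raghunathan and Wang (2025) find, with two sellers, that an advertising firm split off from a marketplace targets consumers no more precisely than the marketplace did, and that welfare can fall as a result. This note determines how large the loss from coarser targeting can be. There are any number of sellers and $k$ ad positions, sold by the Vickrey–Clarke–Groves auction without a reserve price. The auctioneer may choose any public signal, and favors higher sales when indifferent. At most one product suits each consumer, and the data predict which product suits her but not what she would pay, so prices do not respond to targeting. At every commission rate, the worst-case ratio of welfare before separation to welfare after it is exactly $1+H_k$, where $H_k=1+1/2+\dots+1/k$. With two positions, the loss can approach 60% and cannot exceed it. The exact worst case is also found when the advertising firm keeps part of the commission. The results extend the one-position welfare guarantee of Emek et al. (2014) to position auctions, with the best possible constant.

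## 1. INTRODUCTION

A large online marketplace is paid twice by its sellers. It takes a commission on each sale, and it auctions the sponsored listings through which many of those sales are made. Proposals to break up such firms along lines of business (Khan 2019) could send these two payments to different owners. The owner of the auction decides how much the bidders learn about each shopper, so a change of ownership can change which products shoppers see.

Zhang et al. (2025) study this effect with two sellers and two ad positions. Their independent advertising firm chooses not to target at all, while their integrated platform targets if its commission is high enough. Their Proposition 1 gives sufficient conditions for separation to lower welfare. It does not say how large the loss can be, how it grows with the size of the market, or whether a share of the commission would correct the advertising firm's incentive.

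This note answers these questions for the part of the loss that comes from worse matching. The model allows any number of sellers, any click-through rates for $k$ positions, and any public signal about the consumer. Positions are sold by the Vickrey–Clarke–Groves (VCG) auction without a reserve price, and an indifferent auctioneer favors higher sales. To isolate matching, each consumer has at most one suitable product, and her valuation of it is independent of the platform's data. The price competition studied by Zhang et al. is therefore absent.

There are three main findings.

1. Separation divides welfare by at most $1+H_k$, however many sellers and consumer segments there are.
2. This factor is approached at every commission rate, in markets with $(k+1)^2$ sellers. In these markets the integrated platform targets perfectly, the advertising firm does not target, and the sellers lose all their profit.
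3. If the advertising firm keeps part of the commission, the worst case is given by an explicit formula. With two positions and a 15% commission, it stays above $2.41$ for every share short of the whole commission, compared with $2.5$ for no share.

The welfare loss that Zhang et al. point to can therefore be arbitrarily severe in larger markets. In this model, however, it grows only logarithmically in the number of positions, and it can be bounded using only that number and the sellers' advertising-to-sales ratio.

## 2. LITERATURE REVIEW

The question, the two ownership structures and the timing come from Zhang et al. (2025). Their Proposition 1 states that separation weakly lowers sellers' profits and weakly raises consumer surplus. (Their abstract reverses these two signs; this note follows the proposition.) Their consumer gain comes from lower prices. The link between targeting and product prices is also studied by de Cornière and de Nijs (2016) and Bergemann et al. (2023). The demand side used here, in which a product either suits a consumer or does not, follows Chen and He (2011) and Athey and Ellison (2011).

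It is well known that information improves the allocation in an auction but may thin the competition (Even-Dar et al. 2007, Board 2009, Levin and Milgrom 2010). Hummel and McAfee (2016) give conditions under which better targeting raises revenue, including in position auctions. Bergemann et al. (2022) characterize optimal disclosure in single-item auctions.

The closest quantitative result is Theorem 3.4 in the arXiv version of Emek et al. (2014). In a single-item second-price auction with known valuations, some revenue-optimal signaling scheme retains half of the optimal welfare. Ghosh et al. (2007) have an analogous result for deterministic bundling, and Miltersen and Sheffet (2012) study the same signaling model. Bacchiocchi et al. (2022) extend that model to VCG position auctions and study the computation of revenue-optimal schemes.

To my knowledge, the worst-case welfare of revenue-optimal signaling has not been determined for more than one position, nor for an auctioneer who also earns a commission. The guarantee of Emek et al. is the case $k=1$, $\theta=0$ of Lemma 4 below.

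The proofs borrow three standard devices. Posteriors are split by Carathéodory's theorem, as in Kamenica and Gentzkow (2011) and Bacchiocchi et al. (2022). The sum of the $j$ largest entries of a vector is bounded through a threshold, as in Ogryczak and Tamir (2003). A leave-one-out inequality is averaged over subsets of a fixed size, as in the entropy inequalities of Han (1978).

## 3. MODEL SETUP

A platform hosts $n$ sellers, each with one product and no production cost. Seller $i$ sets a price $p_i$ and pays the platform a fraction $r\in(0,1)$ of its sales revenue. The rate $r$ is the same under every ownership structure.

There is a unit mass of consumers. Each has a *profile* $\omega$, drawn from a distribution $\mu$ with full support on a finite set $\Omega$. At most one product suits a consumer. Product $i$ suits profile $\omega$ with probability $q_i(\omega)$, where $\sum_i q_i(\omega)\le 1$ and $q$ is not identically zero. Both $\mu$ and $q$ are common knowledge.

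An unsuitable product is never bought. A suitable one is worth $\xi$, a bounded random variable independent of the profile and of which product is suitable. The Hotelling valuation $\xi=v-zt$, with $v,t>0$ and $z$ uniform on $[0,1]$, is an example. Let $D(p)=\Pr(\xi\ge p)$. Assume that $pD(p)$ has a unique maximizer $p^*>0$ and that $c=E(\xi-p^*)^+$ is positive. Money is measured in units such that $p^*D(p^*)=1$.

There are $k$ ad positions with click-through rates (CTRs) $1\ge\alpha_1\ge\dots\ge\alpha_k\ge0$, where $\alpha_1>0$. A consumer can buy a product only after clicking its ad, and clicks are independent of her characteristics. Put
$$\alpha_{k+1}=0,\qquad d_j=\alpha_j-\alpha_{j+1}.$$
Write $y_{(j)}$ for the $j$th largest entry of a vector $y$. If $n\le k$, vectors are padded with zeros to length $k+1$. A *market* consists of the sellers, $\Omega$, $\mu$, $q$, the law of $\xi$ and the CTRs.

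Sellers submit per-click bids $b_i$. The $j$th highest bidder receives position $j$ and makes the expected VCG payment $\sum_{l=j}^k d_l\,b_{(l+1)}$. With two sellers and two positions, this is a second-price auction for the better position in which the loser pays nothing. VCG payments are also those of the lowest-revenue locally envy-free equilibrium of the generalized second-price auction (Edelman et al. 2007, Varian 2007).

The auctioneer observes $\omega$ and commits, at no cost, to a *targeting policy*. This is a possibly random map from profiles to a finite set of public signals. *Perfect targeting* reveals $\omega$. *No targeting* means that the signal is independent of $\omega$.

Three ownership structures are compared.

- In the *Integrated Setup* (subscript $\Gamma$), the platform runs the auction and collects both commissions and advertising fees.
- In the *Independent Setup* (subscript $\Delta$), an advertising firm with the same data runs the auction and collects only the fees.
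- In the *Shared Setup* (subscript $\ell$), the advertising firm also receives a fraction $\ell\in[0,r)$ of sales revenue, paid out of the platform's commission.

The regulator first selects the setup, and the auctioneer then announces a policy. Sellers next choose prices and signal-contingent bids simultaneously. Finally, signals are drawn, positions are assigned, and consumers click and buy. An auctioneer with several optimal policies selects one with the highest sales. Proposition 3 examines this convention.

## 4. EQUILIBRIA IN THE THREE SETUPS

The game is solved backward, from purchases (Section 4.1) through prices and bids (Section 4.2) to targeting (Section 4.3). All proofs are in the appendix.

### 4.1. Purchases and Demand

Given signal $s$, product $i$ is suitable with probability $y_i(s)=E[q_i(\omega)\mid s]$. In position $j$, its expected demand is $\alpha_jy_i(s)D(p_i)$. For a nonnegative vector $y$, let $T_j(y)=y_{(1)}+\dots+y_{(j)}$ and define
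$$g(y)=\sum_{j=1}^k\alpha_jy_{(j)}=\sum_{j=1}^kd_jT_j(y),\qquad f(y)=\sum_{j=1}^k j\,d_j\,y_{(j+1)}.\tag{1}$$
Both functions are continuous and homogeneous of degree one, and $0\le f\le g$. Each $T_j$ is subadditive, and hence so is $g$.

### 4.2. Prices and Bids

**Lemma 1.** *In every setup and under every policy, charging $p^*$ and bidding $(1-r)y_i(s)$ is optimal for seller $i$ whatever the other sellers do. Let $G=E\,g(y(s))$ and $F=E\,f(y(s))$. In this equilibrium:*

*(i) sales revenue is $G$, advertising fees are $(1-r)F$, and sellers' total profit is $(1-r)(G-F)$;*

*(ii) consumer surplus is $CS=cG$, and social welfare is $SW=(1+c)G$.*

Sellers are taken to play this equilibrium throughout. Ratios of welfare and of consumer surplus then equal ratios of sales. Since $g$ is subadditive, perfect targeting maximizes sales, at the level
$$G^*=\sum_\omega\mu_\omega\, g(q(\omega)).$$

### 4.3. The Targeting Decision

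By Lemma 1, the auctioneer maximizes $\theta G+F$, where the *weight* $\theta$ depends on the setup:
$$\theta_\Gamma=\frac r{1-r},\qquad \theta_\Delta=0,\qquad \theta_\ell=\frac{\ell}{1-r}.$$

It is convenient to describe a signal by its *pool* $w\in\mathbb R_+^\Omega$, where $w_\omega$ is the joint probability of that signal and profile $\omega$. A policy is then a finite list of pools that sum to $\mu$. Write
$$|w|=\sum_\omega w_\omega,\qquad Y(w)=\sum_\omega w_\omega\, q(\omega).$$
By homogeneity, pool $w$ contributes $g(Y(w))$ to $G$ and $f(Y(w))$ to $F$. A policy is *refined* by splitting its pools into nonnegative summands.

**Lemma 2.** *Every policy has a refinement in which each pool contains at most $k+1$ profiles and neither $G$ nor $F$ is lower.*

Only the $k+1$ highest bidders affect an auction. Their bids can be held in the same proportions using just $k+1$ profiles at a time.

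**Lemma 3.** *Let $a^1,\dots,a^m$ be nonnegative vectors with sum $y$, where $m\ge2$. Then*
$$\sum_{l=1}^m g(y-a^l)\le(m-1)\,g(y)+f(y).$$

Lemma 3 bounds the value of information by the advertising fees. Suppose that a pool contains $m$ profiles, and the auctioneer names at random one of them that the consumer does not have. Sales then rise by at most $1/(m-1)$ times the pool's contribution to $F$. Repeating this step until one profile remains produces the harmonic sum.

Define $P_k(\theta)=\prod_{j=1}^k(1-\theta/j)$ and
$$\rho_k(\theta)=\begin{cases}1+H_k,&\theta=0,\\[2pt] 1+\dfrac{1-P_k(\theta)}{\theta},&0<\theta<1,\\[6pt] 1+\dfrac1\theta,&1\le\theta<k,\\[6pt] 1,&\theta\ge k.\end{cases}\tag{2}$$
Let $(G^\theta,F^\theta)$ be the outcome chosen by an auctioneer with weight $\theta$.

**Lemma 4.** *In every market with $k$ positions and for every $\theta\ge0$, this outcome exists and $G^*\le\rho_k(\theta)\,G^\theta$. Moreover, $G^*\le G^0+H_kF^0$.*

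**Lemma 5.** *Let $k\ge1$ and $0\le\theta<k$. There is a sequence of markets with $k$ positions and at most $(k+1)^2$ sellers such that:*

*(i) no targeting is the only optimal choice at weight $\theta$;*

*(ii) $G^*/G^\theta\to\rho_k(\theta)$; and*

*(iii) $G^{\theta'}/G^*\to1$ for every fixed $\theta'>\theta$.*

Part (iii) is what ties the loss to ownership. In these markets the auctioneer gains very little by withholding information, so a slightly larger stake in sales removes almost all of the loss.

**Corollary 1.** *(i) Consider a VCG position auction with $k$ positions, no reserve price, finitely many states, and arbitrary known nonnegative per-click values. Some revenue-optimal public signaling scheme attains a fraction $1/(1+H_k)$ of the maximum total value to the bidders. No larger fraction can be guaranteed.*

*(ii) The integrated platform attains $G^*$ in every market with $k$ positions if and only if $r\ge k/(k+1)$.*

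## 5. IMPACT OF SEPARATION IN THE WORST CASE

**Proposition 1.** *Fix $k\ge1$ and $r\in(0,1)$ in the model of Section 3.*

*(i) Sellers' total profit, consumer surplus and social welfare are no higher in the Independent Setup than in the Integrated Setup.*

*(ii) In every market with $k$ positions,*
$$\frac{SW_\Gamma}{SW_\Delta}=\frac{CS_\Gamma}{CS_\Delta}\le1+H_k\frac{F_\Delta}{G_\Delta}\le1+H_k.$$

*(iii) There are markets with $k$ positions and $(k+1)^2$ sellers in which this ratio is arbitrarily close to $1+H_k$. In them, the platform's only optimal choice is perfect targeting, the advertising firm's only optimal choice is no targeting, and separation reduces sellers' profits to zero.*

The quantity $F_\Delta/G_\Delta$ is the share of their after-commission revenue that sellers spend on ads after separation. If that share is 10% and there are four positions, part (ii) bounds the welfare ratio by $1.21$.

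Table 1 shows one of the markets in part (iii). The commission is 15%, and the two positions have CTRs $0.6$ and $0.2$. There are three equally likely profiles, each served by its own three sellers. One of these, the *leader*, suits the profile with probability $0.5$. Each of the other two, the *followers*, suits it with probability $0.15$.

| | Perfect targeting (Integrated) | No targeting (Independent) |
|---|---|---|
| Sales revenue | 0.3300 | 0.1333 |
| Advertising fees | 0.1020 | 0.1133 |
| Fees plus commissions | 0.1515 | 0.1333 |
| Sellers' profit | 0.1785 | 0 |

*Table 1: A two-position market in which separation lowers welfare by 59.6%.*

Without targeting, the three leaders tie and bid away their profits. With perfect targeting, the followers keep the fees almost as high. A small commission is therefore enough to make the platform target, while the advertising firm gives up most of the sales for an 11% increase in fees.

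A natural remedy is to leave the advertising firm a stake in sales. The next result gives the exact worst case under this remedy.

**Proposition 2.** *Fix $k\ge1$ and $0\le\ell<r<1$ in the model of Section 3. Over all markets with $k$ positions,*
$$\sup\frac{SW_\Gamma}{SW_\ell}=\rho_k\!\left(\frac{\ell}{1-r}\right).$$

| | $\theta=0$ | $\theta=1/4$ | $\theta=1/2$ | $\theta=1$ |
|---|---|---|---|---|
| $k=2$ | 2.50 | 2.38 | 2.25 | 2 |
| $k=4$ | 3.08 | 2.74 | 2.45 | 2 |
| $k=10$ | 3.93 | 3.18 | 2.65 | 2 |

*Table 2: The worst-case ratio $\rho_k(\theta)$.*

With two positions, $\rho_2(\theta)=(5-\theta)/2$ on $[0,1]$. If $r=0.15$, then $\theta_\ell<3/17$, so the worst case exceeds $2.41$ for every $\ell<r$. Sharing removes the loss in all markets exactly when $\ell\ge k(1-r)$, which requires a commission above $k/(k+1)$. The worst market depends on $\ell$ and $r$, so a small share may still work well in a particular market.

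The next result shows that the logarithmic rate does not come from the tie-breaking convention or from a special pattern of CTRs.

**Proposition 3.** *Fix $k\ge1$ and $r\in(0,1)$.*

*(i) Suppose that the advertising firm may choose any fee-maximizing policy. Then $SW_\Gamma/SW_\Delta\le1+H_{n-1}$. If $\alpha_1>\dots>\alpha_k>0$, then also $SW_\Gamma/SW_\Delta\le2+H_k$.*

*(ii) There are markets with $k$ equally prominent positions in which $SW_\Gamma/SW_\Delta$ is arbitrarily close to $(1+1/k)H_k$.*

The upper bounds do depend on the freedom to design signals. In Zhang et al. (2025), the auctioneer chooses only a precision $\beta\in[0,1]$. The analogous signal here equals the true profile with probability $\beta$ and is otherwise an independent draw from $\mu$. The markets of Proposition 1(iii) remain valid under this restriction, because the policies chosen there correspond to $\beta=1$ and $\beta=0$. The loss, however, can then be much larger.

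**Observation 1.** *Suppose that only $\beta$ can be chosen. With $n$ sellers, $SW_\Gamma/SW_\Delta\le n$. If $r>1/n$, equality holds in a market with one position.*

An advertising firm that can pool a few profiles at a time is able to create competition while still revealing a good deal. A firm that can only add uniform noise may have to discard all its information to do so.

## 6. CONCLUSION

When targeting determines which products consumers see but not the prices they pay, and the auctioneer designs public signals freely, the worst-case cost of separating a $k$-position VCG auction from a marketplace is a factor of $1+H_k$. This assumes that ties favor higher sales; with strictly decreasing CTRs, other tie-breaking adds at most one to the factor. The worst case is the same at every commission rate, and commission sharing improves it only slightly at low rates.

These are worst-case results, not estimates for any existing platform. They hold the commission rate and the auction format fixed, and they leave out the price competition through which consumers gain in Zhang et al. (2025). This note does not settle whether a logarithmic bound on lost sales survives when prices respond to targeting.

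## APPENDIX

**Proof of Lemma 1**

Fix a signal $s$, and let $b'_1\ge b'_2\ge\cdots$ be the bids of seller $i$'s rivals. A click is worth $x=(1-r)y_i(s)\,p_iD(p_i)$ to seller $i$, whatever the rivals' prices. In position $j$, the seller earns $\sum_{l=j}^kd_l(x-b'_l)$, and without a position it earns zero.

Bidding $x$ collects every positive term and no negative term. It is therefore optimal, and it yields $\sum_{l=1}^k d_l(x-b'_l)^+$. This payoff is nondecreasing in $x$, and the price $p^*$ maximizes $x$ for all signals at once.

At these prices and bids, sales given $s$ are $g(y(s))$. Total fees given $s$ are
$$(1-r)\sum_{j=1}^k\sum_{l=j}^kd_l\,y(s)_{(l+1)}=(1-r)f(y(s)).$$
Each click on a suitable product generates expected revenue $1$ and expected consumer surplus $c$. Fees and commissions are transfers, which gives the remaining formulas. ∎

**Proof of Lemma 2**

Fix a pool $w$ and let $y=Y(w)$. Let $I$ index $k+1$ largest entries of $y$, and let a subscript $I$ denote restriction to these coordinates. If $y_I=0$, then $y=0$, and we split $w$ into single profiles.

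Otherwise, we construct pieces $w^l\ge0$, each containing at most $k+1$ profiles, such that
$$w=\sum_lw^l,\qquad Y_I(w^l)=\lambda_l\,y_I,\qquad\lambda_l\ge0,\qquad\sum_l\lambda_l=1.\tag{A1}$$
We maintain a remainder $u\ge0$ with $Y_I(u)=\lambda y_I$, starting from $u=w$ and $\lambda=1$.

If $\lambda=0$, every profile in $u$ has $q_I(\omega)=0$. We split $u$ into single profiles and stop.

If $\lambda>0$, then $y_I$ lies in the cone in $\mathbb R^{k+1}$ generated by $\{q_I(\omega):u_\omega>0\}$. By Carathéodory's theorem, it is a nonnegative combination of at most $k+1$ of these vectors. Thus $Y_I(u')=y_I$ for some nonzero $u'\ge0$ supported on at most $k+1$ profiles of $u$. Remove the piece $tu'$, where $t$ is the largest number with $u-tu'\ge0$. The new remainder has smaller support and satisfies $Y_I(u-tu')=(\lambda-t)y_I$. This vector is nonnegative, so $\lambda-t\ge0$.

The process terminates and gives (A1). The coordinates in $I$ alone show that
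$$Y(w^l)_{(j)}\ge\lambda_l\,y_{(j)}\qquad(1\le j\le k+1).\tag{A2}$$
By (1), $g$ and $f$ are nonnegative combinations of these order statistics. Summing over $l$ proves the lemma. ∎

**Proof of Lemma 3**

Fix $j\le k$. Put $\tau=y_{(j+1)}$ and $\phi(x)=(x-\tau)^+$. Every vector $z$ satisfies
$$T_j(z)\le j\tau+\sum_i\phi(z_i),$$
with equality at $z=y$.

Since $\phi$ is convex and $\phi(0)=0$, we have $\phi(\lambda x)\le\lambda\phi(x)$ for $\lambda\in[0,1]$. If $y_i>0$, the $m$ numbers $1-a_i^l/y_i$ lie in $[0,1]$ and sum to $m-1$. Hence
$$\sum_{l=1}^m\phi(y_i-a_i^l)\le(m-1)\phi(y_i).$$
This also holds when $y_i=0$. Therefore
$$\sum_{l=1}^mT_j(y-a^l)\le mj\tau+(m-1)\big(T_j(y)-j\tau\big)=(m-1)T_j(y)+j\,y_{(j+1)}.$$
Multiply by $d_j$ and sum over $j$. ∎

**Proof of Lemma 4**

*Existence.* Consider the points $(\nu,g(Y(\nu)),f(Y(\nu)))$ as $\nu$ ranges over distributions on $\Omega$. Their convex hull is compact, and its section at $\nu=\mu$ is the set of attainable pairs $(G,F)$. So an optimal policy with the highest sales exists.

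*Reduction to small pools.* Refine that policy by Lemma 2. The refinement is still optimal and has no lower sales. By the tie-breaking convention, it has the same $G$ and hence the same $F$. We may therefore assume that each pool contains at most $k+1$ profiles.

*A chain of refinements.* Fix a pool $w$ with $h$ profiles. For a set $B$ of these profiles, put $a^B=\sum_{\omega\in B}w_\omega q(\omega)$. For $1\le m\le h$, refine the pool by announcing a uniformly random set of $m$ of its profiles that contains the true one. The refined pool contributes
$$G_m=\binom{h-1}{m-1}^{-1}\sum_{|B|=m}g(a^B),\qquad F_m=\binom{h-1}{m-1}^{-1}\sum_{|B|=m}f(a^B).$$
Here $(G_h,F_h)$ is the original contribution of the pool. By homogeneity, the numbers $G_1$ sum over all pools to $G^*$. Optimality and $f\le g$ give
$$\theta G_m+F_m\le\theta G_h+F_h\le(1+\theta)G_h.\tag{A3}$$

For $m\ge2$, apply Lemma 3 to each set $B$ of size $m$ and add the results. Each set of size $m-1$ occurs $h-m+1$ times on the left. Since $(h-m+1)\binom{h-1}{m-2}=(m-1)\binom{h-1}{m-1}$, we obtain
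$$G_{m-1}\le G_m+\frac{F_m}{m-1}.\tag{A4}$$

*Case $\theta=0$.* By (A3), $F_m\le F_h$. Adding (A4) over $m=2,\dots,h$ gives
$$G_1\le G_h+H_{h-1}F_h,\tag{A5}$$
where $H_0=0$. This holds for any pool of any fee-maximizing policy. Summing over pools with $h\le k+1$ gives $G^*\le G^0+H_kF^0\le(1+H_k)G^0$.

*Case $0<\theta<1$.* Put $U_m=(1+\theta)G_h-\theta G_m$. Then $U_h=G_h$, and $F_m\le U_m$ by (A3). By (A4),
$$U_{m-1}\ge U_m-\frac{\theta F_m}{m-1}\ge\Big(1-\frac\theta{m-1}\Big)U_m.$$
All these factors lie in $(0,1)$ and $h-1\le k$, so $U_1\ge P_k(\theta)G_h$. Equivalently, $\theta G_1\le(1+\theta-P_k(\theta))G_h$. Sum over pools.

*Case $1\le\theta<k$.* Inequality (A3) with $m=1$ gives $\theta G_1\le(1+\theta)G_h$. Sum over pools.

*Case $\theta\ge k$.* The function
$$\theta g+f=\sum_{j=1}^kd_j\big[(\theta-j)T_j+jT_{j+1}\big]$$
is subadditive. Perfect targeting is therefore optimal, and $G^\theta=G^*$. ∎

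**Proof of Lemma 5**

Multiplying all CTRs, or all $q_i(\omega)$, by a positive constant changes neither optimal policies nor ratios. We therefore ignore the constraints $\alpha_1\le1$ and $\sum_iq_i(\omega)\le1$, which can be restored by scaling.

Let there be $N=k+1$ equally likely profiles. Put $A=\sum_j\alpha_j=\sum_jjd_j$. The auctioneer's payoff from a pool is $J(Y(w))$, where
$$J(y)=\theta g(y)+f(y)=\sum_{j=1}^Ne_j\,y_{(j)},\qquad e_1=\theta\alpha_1,\qquad e_{j+1}=\theta\alpha_{j+1}+jd_j.$$
These coefficients satisfy
$$\sum_{j=1}^Ne_j=(1+\theta)A.\tag{A6}$$
Let $\varepsilon\ge0$ be the amount by which the optimal value of $\theta G+F$ exceeds its value under perfect targeting. We first prove (i) and (ii), together with $\varepsilon\to0$.

*Case $0\le\theta<1$.* Write $P=P_k(\theta)\in(0,1]$. Starting from $\alpha_{k+1}=0$, define
$$\alpha_j=\Big(1-\frac\theta j\Big)\alpha_{j+1}+\frac1j\qquad(j=k,\dots,1).$$
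Then $1-\theta\alpha_j=\prod_{l=j}^k(1-\theta/l)$ and $jd_j=1-\theta\alpha_{j+1}>0$. It follows that $e_1=1-P$ and $e_2=\dots=e_N=1$, so
$$J(y)=T_N(y)-P\,y_{(1)}.$$
Also $\alpha_1=H_k$ if $\theta=0$, and $\alpha_1=(1-P)/\theta$ otherwise. In both cases $\rho_k(\theta)=1+\alpha_1$.

Give each profile its own $N$ sellers. One is a leader with $q_i(\omega)=1$, and the other $k$ are followers with $q_i(\omega)=\eta$, where $0<\eta<P/N$. All other entries of $q$ are zero.

Take a pool $w$ and let $M=\max_\omega w_\omega$. In $Y(w)$, the leaders have entries $w_\omega$, and every follower has an entry of at most $\eta M$. Among $N$ largest entries, the number of followers equals the number of omitted leaders. Hence
$$T_N(Y(w))\le\sum_\omega\max\{w_\omega,\eta M\}\le\sum_\omega\big[(1-\eta)w_\omega+\eta M\big].$$
Since $Y(w)_{(1)}=M\ge|w|/N$ and $P>N\eta$,
$$J(Y(w))\le(1-\eta)|w|-(P-N\eta)M\le\Big(1-\frac PN\Big)|w|.\tag{A7}$$
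The last inequality is strict unless $w$ is uniform, and a uniform pool attains the bound. So a policy is optimal exactly when all its pools are uniform, which proves (i).

Perfect targeting gives the payoff $1+k\eta-P$. Thus $\varepsilon=k(P/N-\eta)$, which tends to zero as $\eta\uparrow P/N$. Sales are $G^\theta=A/N$ and $G^*=(1-\eta)\alpha_1+\eta A$. By (A6), $(1+\theta)A=N-P$. Therefore
$$\frac{G^*}{G^\theta}\longrightarrow\frac{(N-P)\alpha_1}{A}+P=(1+\theta)\alpha_1+P=1+\alpha_1,$$
which proves (ii).

*Case $1\le\theta<k$.* Give each profile a single seller with $q_i(\omega)=1$, and set all other entries to zero. Let $\alpha_1=1$ and $\alpha_2=\dots=\alpha_k=\delta$, where
$$\delta_0<\delta<1,\qquad\delta_0=\frac{k\theta-1}{(k-1)(1+\theta)}.$$
Here $0<\delta_0<1$ because $1\le\theta<k$.

The coefficients are $e_1=\theta$, $e_2=\theta\delta+1-\delta$, and $e_j=\theta\delta$ for $3\le j\le k$. All of these are at most $\theta$. By (A6), the mean of all $N$ coefficients is
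$$\bar e=\frac{(1+\theta)\big(1+(k-1)\delta\big)}N.$$
It equals $\theta$ at $\delta=\delta_0$ and exceeds $\theta$ for $\delta>\delta_0$. Since $Y(w)=w$,
$$J(Y(w))-\bar e\,|w|=\sum_{j=1}^k(e_j-\bar e)\big(w_{(j)}-w_{(N)}\big)\le0,$$
with equality exactly for uniform $w$. This proves (i).

As $\delta\downarrow\delta_0$, we have $\varepsilon=\bar e-\theta\to0$ and $G^*/G^\theta=N/A\to1+1/\theta$. This proves (ii).

*Part (iii).* Let $F^*$ be the value of $F$ under perfect targeting. Optimality at weight $\theta'$ and the definition of $\varepsilon$ give
$$\theta'G^{\theta'}+F^{\theta'}\ge\theta'G^*+F^*,\qquad\theta G^{\theta'}+F^{\theta'}\le\theta G^*+F^*+\varepsilon.$$
Subtracting,
$$G^*\ge G^{\theta'}\ge G^*-\frac{\varepsilon}{\theta'-\theta}.\tag{A8}$$
In both constructions $\varepsilon\to0$, while $G^*\ge\alpha_1$ and $\alpha_1$ is fixed. ∎

**Proof of Corollary 1**

(i) After scaling, any nonzero nonnegative matrix of values can serve as $q$. Under truthful bidding, the bidders' total value is then $G$ and the revenue is $F$. Apply Lemmas 4 and 5 with $\theta=0$.

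(ii) The condition $r\ge k/(k+1)$ is equivalent to $\theta_\Gamma\ge k$. Lemma 4 gives sufficiency. Lemma 5 gives necessity, because $\rho_k(\theta)>1$ for $\theta<k$. ∎

**Proof of Proposition 1**

(i) The advertising firm's optimality gives $F_\Delta\ge F_\Gamma$. The platform's optimality gives $\theta_\Gamma(G_\Gamma-G_\Delta)\ge F_\Delta-F_\Gamma\ge0$. Hence $G_\Gamma\ge G_\Delta$ and $G_\Gamma-F_\Gamma\ge G_\Delta-F_\Delta$. Apply Lemma 1.

(ii) By Lemma 4, $G_\Gamma\le G^*\le G_\Delta+H_kF_\Delta$. Also $F_\Delta\le G_\Delta$, and $G_\Delta\ge g(Y(\mu))>0$ by subadditivity. Divide by $G_\Delta$ and apply Lemma 1.

(iii) Use the first construction of Lemma 5 with $\theta=0$. Then $P=1$ and $\alpha_j=\sum_{l=j}^k1/l$. Choose $\eta\in(0,1/N)$ with $1-N\eta<\theta_\Gamma$.

By Lemma 5(i), the advertising firm does not target. The $N$ leaders then tie, so $F_\Delta=G_\Delta$ and sellers earn zero.

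For the platform, write $g_0=g(q(\omega))=\alpha_1+\eta(A-\alpha_1)$ and $f_0=f(q(\omega))=k\eta$. The first inequality in (A7) can be rewritten as
$$f(Y(w))\le f_0|w|+(1-N\eta)(|w|-M).$$
For $2\le j\le k$, we have $Y(w)_{(j)}\le\max\{w_{(j)},\eta M\}\le w_{(j)}+\eta M$. Since $g_0-\alpha_2\ge\alpha_1-\alpha_2=1$,
$$g(Y(w))\le g_0M+\alpha_2(|w|-M)\le g_0|w|-(|w|-M).$$
Combining the two bounds,
$$\theta_\Gamma g(Y(w))+f(Y(w))\le(\theta_\Gamma g_0+f_0)|w|-\big(\theta_\Gamma-(1-N\eta)\big)(|w|-M).$$
Perfect targeting earns $\theta_\Gamma g_0+f_0$. A pool with two or more profiles has $|w|>M$, so any policy containing one earns strictly less. Thus $G_\Gamma=G^*$, and $G_\Gamma/G_\Delta\to1+H_k$ as $\eta\uparrow1/N$ by Lemma 5(ii).

Table 1 is the rescaled case $k=2$, $\eta=0.3$, in which $1-N\eta=0.1<3/17=\theta_\Gamma$. ∎

**Proof of Proposition 2**

By Lemma 4, $G_\Gamma\le G^*\le\rho_k(\theta_\ell)\,G^{\theta_\ell}$. If $\theta_\ell<k$, apply Lemma 5 with $\theta=\theta_\ell$ and $\theta'=\theta_\Gamma>\theta_\ell$. Its parts (ii) and (iii) show that the bound is approached. If $\theta_\ell\ge k$, both setups attain $G^*$ by Lemma 4, so the ratio is $1$. ∎

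**Proof of Proposition 3**

(i) Take any fee-maximizing policy, with outcome $(G,F)$. Run the construction of Lemma 2 with $I$ equal to the set of all $n$ sellers. The pieces then contain at most $n$ profiles each and satisfy $Y(w^l)=\lambda_lY(w)$, so $G$ and $F$ are unchanged. Inequality (A5) gives $G^*\le(1+H_{n-1})G$.

Now assume that every $d_j$ is positive, and refine the policy exactly as in Lemma 2. We claim that this at most doubles sales. Fix a pool $w$ with $y=Y(w)\ne0$, and scale $q$ so that $y_{(1)}=1$.

For a nonnegative combination $u=\sum_l\gamma_lw^l$ of the pieces in (A1), put $\lambda(u)=\sum_l\gamma_l\lambda_l$. As in (A2), $Y(u)_{(j)}\ge\lambda(u)y_{(j)}$ for $j\le k+1$. If this were strict for some $j\ge2$, splitting $w$ into $\epsilon u$ and $w-\epsilon u$ for small $\epsilon>0$ would raise the fees. Therefore
$$Y(u)_{(j)}=\lambda(u)\,y_{(j)}\qquad(2\le j\le k+1).\tag{A9}$$
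So the refinement changes sales only in the first position. It suffices to show that $\sum_lY(w^l)_{(1)}\le2$.

Assign each piece to a seller with the largest entry in it, and let $u^i$ be the sum of the pieces assigned to seller $i$. Put $t_i=Y_i(u^i)$. Then $t_i\le y_i\le1$ and $\sum_it_i=\sum_lY(w^l)_{(1)}$. Discard the sellers with $t_i=0$, and put $x_i=\lambda(u^i)/t_i$, so that $\sum_ix_it_i\le1$.

For $i\ne i'$, the vector $Y(u^i/t_i+u^{i'}/t_{i'})$ has two entries of at least $1$. By (A9) with $j=2$, it follows that $x_i+x_{i'}\ge1$.

If every $x_i\ge1/2$, then $\sum_it_i\le2$. Otherwise, some $x_{i_0}=x<1/2$, and all the other $x_i$ are at least $1-x$. Then
$$\sum_it_i\le t_{i_0}+\frac{1-x\,t_{i_0}}{1-x}\le2,$$
because the middle expression increases in $t_{i_0}$ and equals $2$ at $t_{i_0}=1$. This proves the claim.

The refined policy still maximizes fees. Applying (A5) to it gives $G^*\le2G+H_kF\le(2+H_k)G$. Since $G_\Gamma\le G^*$, both bounds follow.

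(ii) Let $\alpha_1=\dots=\alpha_k=1$ and $N=k+1$, so that $f(y)=k\,y_{(N)}$. Take $N$ equally likely profiles. Give each its own $N$ sellers, with entries $1,\zeta/2,\zeta/3,\dots,\zeta/N$ up to scaling, where $0<\zeta<1$. All other entries are zero.

For a nonzero pool $w$, let $\tau=Y(w)_{(N)}>0$. Let $n_\omega$ count the sellers of profile $\omega$ whose entries in $Y(w)$ are at least $\tau$. Then $n_\omega\tau\le w_\omega$, with strict inequality if $n_\omega\ge2$. Since $\sum_\omega n_\omega\ge N$, we get $N\tau\le|w|$. Equality forces $n_\omega=1$ and $w_\omega=\tau$ for every $\omega$, and uniform pools attain it.

Hence the advertising firm does not target, and $G_\Delta=F_\Delta=k/N$. Perfect targeting gives $F^*=k\zeta/N$ and $G^*=1+\zeta(H_k-1)$. Inequality (A8), with $\theta=0$, $\theta'=\theta_\Gamma$ and $\varepsilon=k(1-\zeta)/N$, shows that $G_\Gamma\to H_k$ as $\zeta\uparrow1$. So $G_\Gamma/G_\Delta\to(1+1/k)H_k$. ∎

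**Proof of Observation 1**

Let $x=Y(\mu)$. By subadditivity, every policy has $G\ge g(x)\ge\alpha_1x_{(1)}$. Also $G^*\le\alpha_1\sum_ix_i\le n\alpha_1x_{(1)}$. This gives the upper bound.

For equality, take one position with $\alpha_1=1$ and $n$ equally likely profiles, each suited with certainty by a different seller. At precision $\beta$,
$$G=\beta+\frac{1-\beta}n,\qquad F=\frac{1-\beta}n.$$
The advertising firm chooses $\beta=0$. The platform maximizes $rG+(1-r)F=r\beta+(1-\beta)/n$, so it chooses $\beta=1$ when $r>1/n$. The ratio of sales is $n$. ∎
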